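# Exact linearization of average-cost control of stochastic reaction networks: new solvable costs and an exponential lower bound for reversible networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlling a stochastic population leads to a nonlinear Hamilton–Jacobi–Bellman equation. Horiguchi and Kobayashi priced the control of reaction networks by $f$-divergences and showed that the Kullback–Leibler (KL) divergence makes this equation linear. We determine how far this extends for the long-run average problem on a finite, strongly connected state space. Reactions have distinct stoichiometric vectors, and costs are analytic, superlinear and finite at zero, with positive second derivative. We accept as a linearization any eigenvalue problem that is affine in the utility and has the optimal value among its eigenvalues. We classify all networks and costs that admit a linearization with one unknown per state. KL is forced along directed cycles of three or more states, but birth and death processes admit an infinite-dimensional family of other solvable costs, including one of quadratic growth. For reversible networks, every remaining cost requires a number of unknowns exponential in the number of states in a ball where all reactions are active. A Moran process of 100 individuals needs 99 unknowns with the new costs and at least $2^{98}$ with the usual quadratic cost.

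## I. Introduction

Many biological control tasks ask for a fluctuating population to be held in good states for a long time. Examples are preserving competing species and keeping molecular motors from colliding. Such systems are modeled as stochastic reaction networks, and their optimal control is governed by a nonlinear Hamilton–Jacobi–Bellman (HJB) equation.

Horiguchi and Kobayashi [1] argued that the natural control costs for these networks are $f$-divergences between controlled and uncontrolled fluxes. For the Kullback–Leibler (KL) divergence, the Cole–Hopf transformation [2–6] linearizes the HJB equation, and the optimal long-run performance becomes an eigenvalue. They remarked that this benefit is lost for general $f$-divergences, and treated other costs numerically.

The failure of one transformation does not exclude others. A different change of variables might work, perhaps after auxiliary states are added. This leaves two questions: (1) which costs can be linearized with as few unknowns as the KL cost, and (2) how many unknowns do the other costs need?

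In this work, we study these questions for the average-cost problem on a finite, strongly connected state space, under the assumptions of Sec. II A. We allow any eigenvalue problem whose matrix is affine in the utility. Theorem 1 answers the first question completely. The KL cost is necessary along directed cycles of three or more states. Elsewhere, a reaction and its reverse need only have *reciprocal* costs, which form an infinite-dimensional family. Theorems 2 and 3 show that, for reversible networks, all other costs need exponentially many unknowns.

We illustrate the results with the models of [1]. The spectral solution of the Moran process extends to every reciprocal cost, but the quadratic cost has no linearization of polynomial size. For two walkers that must avoid each other, polynomial size is possible only with the KL cost. These bounds concern exact linear reformulations and do not limit numerical approximation.

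## II. Linear solvability of controlled reaction systems

### A. Reaction systems and control costs

Consider finitely many reactions $r$ with distinct nonzero stoichiometric vectors $s_r$ and uncontrolled fluxes $a_r(n)=k_r^0h_r(n)\ge0$. The propensities $h_r$ are arbitrary.

Let $\mathcal N$ be a finite set of $m\ge2$ permitted states. The *state graph* has an edge $n\to n+s_r$ whenever both states lie in $\mathcal N$ and $a_r(n)>0$. We assume that this graph is strongly connected.

The controller multiplies the flux of reaction $r$ by a factor $x_r(n)\ge0$ and, as in [1], pays at the rate
$$C(n)=\sum_r a_r(n)f_r(x_r(n)).$$
Reactions that would leave $\mathcal N$ must be switched off.

We assume throughout that each $f_r$ is finite and continuous on $[0,\infty)$, is real analytic with $f_r''>0$ on $(0,\infty)$, and satisfies
$$f_r(1)=f_r'(1)=0,\qquad \lim_{x\to\infty}f_r(x)/x=\infty .$$
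Define
$$w_r=f_r(0),\qquad f_r^*(y)=\max_{x\ge0}\,[xy-f_r(x)],\qquad z_r(y)=1+\frac{f_r^*(y)}{w_r}.$$
The function $z_r$ is $C^1$ and nondecreasing, with $z_r(-\infty)=0$, $z_r(+\infty)=\infty$, $z_r(0)=1$ and $z_r'(0)=1/w_r$. It vanishes for $y\le f_r'(0^+)$. On the *active range* $y>f_r'(0^+)$, it is analytic with positive derivative.

The KL cost of weight $w$ is $f(x)=w(x\log x-x+1)$. It has $z(y)=e^{y/w}$, and these are the only costs with exponential $z$. The quadratic cost $f(x)=(x-1)^2/2$ has $z(y)=[1+y]_+^2$.

### B. Average-cost problems and their linearizations

For a utility $U\in\mathbb R^{\mathcal N}$ and a fixed initial state, let
$$\chi(U)=\sup_{x}\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big[U_{n(t)}-C(n(t))\big]\,dt .$$
The multiplier $\beta$ of [1] is absorbed into $U$. In particular, $-\chi(0)$ is the least cost rate that keeps the system in $\mathcal N$ forever.

For an edge $n\to n'$ of reaction $r$, put $G_{nn'}=w_ra_r(n)z_r$, and put $G_{nn'}=0$ if there is no edge. With $b_n=\sum_rw_ra_r(n)$, the HJB equation reads
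$$q_n(V):=\sum_{n'}G_{nn'}(V_{n'}-V_n)=\lambda-U_n+b_n,\qquad n\in\mathcal N. \tag{1}$$
If $(V,\lambda)$ solves Eq. (1), then $\lambda=\chi(U)$. Indeed, Dynkin's formula and the definition of $f_r^*$ bound the performance of every control by $\lambda$, with equality for $x_r(n)=w_rz_r'(V_{n+s_r}-V_n)$.

**Definition.** A *linearization of size $D$* consists of complex $D\times D$ matrices $A$, $E$ and $(A_n)_{n\in\mathcal N}$ such that the polynomial
$$\det\Big(A+\sum_nU_nA_n-\lambda E\Big)\tag{2}$$
is not identically zero, but vanishes at $\lambda=\chi(U)$ for every $U$. We write $D_{\min}$ for the least possible size, with $D_{\min}=\infty$ if there is none.

The matrices may depend in any way on the network, the rates and the costs. We impose no positivity or sparsity, and no relation between the eigenvector and $V$. The definition therefore covers any exact imitation of the problem by KL control of a larger chain with hidden states.

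Some restriction on the dependence on $U$ is unavoidable, since otherwise the $1\times1$ matrix $\chi(U)$ would qualify. We require affine dependence because that is how $U$ enters both Eq. (1) and the Feynman–Kac operator.

### C. Linearization without additional states

We call the costs of two opposite reactions $r,\bar r$ *reciprocal* if
$$z_r(y)\,z_{\bar r}(-y)=1\qquad\text{for all }y\in\mathbb R. \tag{3}$$
Differentiating at $y=0$ shows that reciprocal costs have $w_r=w_{\bar r}$.

**Theorem 1.** *Under the assumptions of Sec. II A, $D_{\min}\ge m$. Equality holds if and only if both of the following conditions hold.*

*(i) Whenever two states are joined in both directions, the two reactions have reciprocal costs.*

*(ii) Along each simple directed cycle of length at least three, all reactions have KL costs of the same weight.*

Irreversible reactions are allowed, and the rates are fixed and arbitrary. Thus no tuning of the rates can rescue a cost that violates (i) or (ii).

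We derive the linearization here. The inequality is proved in Appendix A, and necessity in Appendix B.

Assume (i) and (ii). Let $W_{nn'}=w_ra_r(n)$ on each edge and $W_{nn'}=0$ otherwise. By the Perron–Frobenius theorem, the problem
$$\big(\operatorname{diag}(U-b)+W\big)Z=\lambda Z \tag{4}$$
has a solution with $Z>0$ and $\lambda$ real. Every edge lies on a simple directed cycle, so (i) or (ii) makes its $z_r$ a bijection from $\mathbb R$ onto $(0,\infty)$. On each edge, set
$$y_{nn'}=z_r^{-1}(Z_{n'}/Z_n). \tag{5}$$

These numbers sum to zero around cycles of length two by (i). They sum to zero around longer simple cycles by (ii), because there $y_{nn'}=w\log(Z_{n'}/Z_n)$. Hence they sum to zero along every closed walk. By strong connectivity, $y_{nn'}=V_{n'}-V_n$ for some $V$. Dividing row $n$ of Eq. (4) by $Z_n$ now gives Eq. (1), so $\lambda=\chi(U)$.

Unlike the Cole–Hopf transformation, Eq. (5) acts on differences of $V$. The value at one state generally depends on $Z$ along an entire path.

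### D. Reciprocal cost functions

If a reaction and its reverse have the same cost, Eq. (3) says only that $\varphi=\log z$ is odd. Take any odd analytic $\varphi$ such that
$$\varphi'(0)=1,\qquad |\varphi''|<(\varphi')^2,\qquad \lim_{y\to\infty}e^{\varphi(y)}/y=\infty .$$
Then $z=e^\varphi$ has $z''>0$, and $z'$ maps $\mathbb R$ onto $(0,\infty)$. The Legendre transform of $z-1$ is therefore an admissible cost with $w=1$, and it is reciprocal to itself.

This family is infinite dimensional, and the KL cost is its single member $\varphi(y)=y$. Other members are $\varphi(y)=p\operatorname{arsinh}(y/p)$ with $p>1$, whose costs grow like $x^{p/(p-1)}$. For $p=2$, the cost has the parametric form
$$x=\frac{2z^{3/2}}{1+z},\qquad f(x)=\frac{(z-1)^2}{1+z},\qquad z\ge0. \tag{6}$$
It agrees with the quadratic cost to second order at $x=1$, and $f(x)\sim x^2/4$ for large $x$.

### E. Controlling birth and death processes

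**Theorem 2.** *Under the assumptions of Sec. II A, let the network consist of one birth reaction $(s_+=1)$ and one death reaction $(s_-=-1)$.*

*(a) If the two costs are reciprocal, then $D_{\min}=m$. Otherwise $D_{\min}\ge2^{m-1}$.*

*(b) For KL costs with weights $w_+=2w_-$, we have exactly $D_{\min}=2^m-1$. For KL costs with $w_+/w_-$ irrational, $D_{\min}=\infty$.*

The proof is in Appendix C. Part (b) shows that the general bound in (a) is sharp within a factor of two.

Consider the Moran process of [1], with $\mathcal N=\{1,\dots,N-1\}$ and $a_\pm(n)=k_\pm^0n(N-n)/N$. For reciprocal costs, the matrix in Eq. (4) is $\operatorname{diag}U+w\mathcal L$, where $\mathcal L$ is the uncontrolled generator killed at fixation. The least cost rate of permanent coexistence is thus
$$-\chi(0)=w\lambda_1,$$
where $\lambda_1$ is the smallest eigenvalue of $-\mathcal L$. This extends the formula $\beta_c=\lambda_1$ of [1] to all reciprocal costs. For $N=100$, the cost in Eq. (6) needs a matrix of size 99, whereas the quadratic cost needs size at least $2^{98}$.

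The first exit solution of [1] extends as well. For $0\le\beta<w\lambda_1$, let $Z^{(0)}_n$ and $Z^{(N)}_n$ be the uncontrolled expectations of $e^{\beta T_{\rm exit}/w}$ on the events of exit at $0$ and at $N$. Both have explicit spectral formulas [1,7]. For $\mu>0$, put
$$Z=Z^{(0)}+\mu Z^{(N)},\qquad V_n=\sum_{l=0}^{n-1}z_+^{-1}(Z_{l+1}/Z_l).$$
The linear backward equation for $Z$, together with Eq. (3), gives the first exit HJB equation
$$\beta+\sum_\pm a_\pm(n)f_\pm^*(V_{n\pm1}-V_n)=0 .$$
As $\mu\to0$, only the last term of $V_N$ diverges, and it tends to $-\infty$. As $\mu\to\infty$, only the first term diverges, and it tends to $+\infty$. Some $\mu$ therefore gives the boundary conditions $V_0=V_N=0$, so the nonlinear problem reduces to one scalar equation.

### F. Controlling general reversible networks

Call a network *reversible* if its reactions come in pairs with opposite stoichiometric vectors. Detailed balance is not required. Let $\Lambda$ be the lattice generated by these vectors, and let $d$ be its rank.

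**Theorem 3.** *Consider a reversible network under the assumptions of Sec. II A. Suppose that $\mathcal N$ contains all points of $n_0+\Lambda$ within distance $\rho$ of some state $n_0$, and that all fluxes are positive at these points.*

*If all costs are KL costs of one weight, or if there is only one pair of reactions and its costs are reciprocal, then $D_{\min}=m$. In every other case,*
$$D_{\min}\ge2^{c\rho^d}\qquad\text{for }\rho\ge\rho_0,$$
*where $c>0$ and $\rho_0$ depend only on the stoichiometric vectors.*

The proof is in Appendix C. The constants do not depend on the costs, so an arbitrarily small departure from the solvable cases incurs the full bound.

As an example, take the two walkers of [1], with their positions $0\le n_1<n_2<M$ as the state. There are $m=M(M-1)/2$ states, and they contain a disc of radius proportional to $M$. Unless the four hopping reactions have KL costs of equal weight, $D_{\min}\ge2^{c'm}$ for large $M$, with a constant $c'>0$. The cost in Eq. (6) thus has a linearization of minimal size for one walker, but needs exponential size for two.

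## III. Discussion

For the average-cost problems of Sec. II A, the linear theory of [1] extends at the same size in exactly one way. The weights may differ between parts of the state graph that meet at a single state, and two-way edges on no longer cycle may carry reciprocal costs. For reversible networks, Theorems 2 and 3 show that any further exact extension is exponentially large. Several points remain.

First, the lower bounds use only the degree of the determinant in Eq. (2). If its entries are polynomials of degree at most $p$ in $(U,\lambda)$, the same bounds hold for $pD$. The method gives no exponential bound for linearizations that are accurate only to a fixed tolerance.

Second, Theorem 1 includes irreversible networks, but our exponential bounds do not. Their proof uses subgraphs joined at single states, and an irreversible network need not contain such subgraphs.

Third, superlinear growth cannot be dropped from Theorem 1. The Hellinger cost $2(\sqrt x-1)^2$ has $f^*(y)+f(0)=4/(2-y)$ for $y<2$. On a one-way ring with fluxes $a(n)$, Eq. (1) then gives $\sum_n a(n)/q_n=m/2$. This is the characteristic equation of a diagonal matrix plus a matrix of rank one. Costs of linear growth therefore need a separate classification.

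Finally, we have not treated finite horizons. The reciprocal construction does not carry over directly, because the time derivative acts on $V$ itself rather than on its differences.

## Appendix A: From linearizations to polynomials

Suppose that a linearization of size $D$ exists, and write $F(U,\lambda)$ for the determinant in Eq. (2). Choose a real $\lambda_0$ with $F(\cdot,\lambda_0)\not\equiv0$, and put
$$P(q)=F(\lambda_0\mathbf 1+b-q,\lambda_0).$$
Then $P\ne0$ and $\deg P\le D$. Since $\chi(U+c\mathbf 1)=\chi(U)+c$,
$$P\big(\chi(U)\mathbf 1-U+b\big)=0\qquad\text{for all }U. \tag{A1}$$
For any $V$, the utility $U=b-q(V)$ has $\chi(U)=0$ by Eq. (1). Hence
$$P(q(V))=0\qquad\text{for all }V\in\mathbb R^{\mathcal N}. \tag{A2}$$
We call a polynomial *multi-affine* if it has degree at most one in each variable.

**Lemma 1.** *For every state $i$, $\deg P\ge m-1+\deg_{q_i}P$. Consequently $D\ge m$, and $P$ is multi-affine if $D=m$.*

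*Proof.* The controller can wait until the best state is reached and then switch off every reaction. Therefore
$$\max U-\max b\le\chi(U)\le\max U .$$

Let $P_1$ be the leading coefficient of $P$ in $q_i$. As $U_i\to-\infty$, $\chi(U)$ decreases to a limit $\chi'$ within $\max b$ of $\max_{n\ne i}U_n$. Equation (A1) then shows that $P_1$ vanishes at $(\chi'-U_n+b_n)_{n\ne i}$.

Take $U_n=-\sigma\xi_n$ for $n\ne i$, where $\xi\ge0$ has a zero coordinate. The point just obtained is $\sigma\xi+O(1)$ as $\sigma\to\infty$, so the top homogeneous part of $P_1$ vanishes at $\xi$. This part is thus divisible by every $q_n$ with $n\ne i$, and $\deg P_1\ge m-1$. The consequences follow because $P$ is not constant. ∎

For $S\subset\mathcal N$, define $q^S$ as in Eq. (1), using only the edges with both ends in $S$.

**Lemma 2.** *For every nonempty $S$, a nonzero polynomial vanishes on $q^S(\mathbb R^S)$. It can be chosen so that its total degree and its degree in each variable are at most those of $P$.*

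*Proof.* Remove the states outside $S$ one at a time, in decreasing order of directed distance to $S$. The state $l$ being removed then has an edge to a remaining state.

Let $V_l\to-\infty$. Then $q_l\to\infty$, while the terms $G_{nl}(V_l-V_n)$ in the other coordinates tend to zero. The leading coefficient in $q_l$ of the current polynomial therefore satisfies Eq. (A2) for the smaller graph. ∎

For strongly connected $S$, let $\Omega_S$ be the set of $V$ for which the difference along every edge lies in its active range. This set is open and convex and contains $0$, and $q^S$ is analytic on it.

On $\Omega_S$, the Jacobian of $q^S$ is an irreducible Markov generator, so its proper principal submatrices are invertible. Hence
$$V\mapsto\big(q^S_n(V)\big)_{n\in I}\ \text{ is a submersion on }\Omega_S\text{ for every }I\subsetneq S. \tag{A3}$$

## Appendix B: Necessity of the two conditions

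The *link* between states $i$ and $j$ is the pair of functions
$$u(y)=G_{ij}(y),\qquad v(y)=G_{ji}(-y),\qquad y=V_j-V_i .$$
These are its contributions to $q_i$ and $q_j$.

We call a link *reciprocal* if $u$ is an analytic bijection $\mathbb R\to(0,\infty)$ with $u'>0$, and $uv$ is a positive constant. For a link of the state graph, this is equivalent to Eq. (3). We call a link *exponential with exponent $\theta$* if $G_{ij}(y)$ and $G_{ji}(y)$ are multiples of $e^{\theta y}$, one of which may be zero. We also apply these terms to links obtained by eliminating states.

### 1. Links in parallel and in series

**Lemma 3.** *Let $u,v\ge0$ be continuous, with $(u,v)\to(\infty,0)$ as $y\to\infty$ and $(u,v)\to(0,\infty)$ as $y\to-\infty$. If a nonzero multi-affine polynomial vanishes on a translate of the curve $(u,v)$, then $uv$ is constant.*

*If moreover $u=u_1+u_2$ and $v=v_1+v_2$, with continuous terms and with $u_1v_1$ and $u_2v_2$ constant, then $u_1v_2$ is constant.*

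*Proof.* After translation, the relation is $c_{11}uv+c_{10}u+c_{01}v+c_{00}=0$. Dividing by $u$ and letting $y\to\infty$ gives $c_{10}=0$. Similarly $c_{01}=0$, so $uv$ is constant.

The continuous functions $u_1v_2$ and $u_2v_1$ then have constant sum and constant product. Both are therefore constant. ∎

**Lemma 4.** *Let a state $l$ have exactly two links, to $i$ and to $j$, both reciprocal. Fixing $q_l=\tau>0$ determines $V_l$. Up to additive constants in $q_i$ and $q_j$, the two links then act as a single reciprocal link $(u_\tau,v_\tau)$ between $i$ and $j$.*

*If $u_\tau'/u_\tau$ is independent of $\tau$, then both links and their composite are exponential with the same exponent.*

*Proof.* Put $\xi=G_{li}(V_i-V_l)$ and $\eta=G_{lj}(V_j-V_l)$. Then
$$\xi+\eta=\tau,\qquad y=G_{lj}^{-1}(\eta)-G_{li}^{-1}(\xi).$$
For fixed $\tau$, the map $\eta/\xi\mapsto y$ is an analytic bijection $(0,\infty)\to\mathbb R$ with positive derivative. By reciprocity, the contributions to $q_i$ and $q_j$ are
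$$\frac c\xi=\frac c\tau+\frac c\tau\,\frac\eta\xi,\qquad \frac{c'}\eta=\frac{c'}\tau+\frac{c'}\tau\,\frac\xi\eta ,$$
with constants $c,c'>0$. This proves the first claim.

Under the hypothesis of the second claim, $\log(\eta/\xi)=\phi(y)+\psi(\tau)$ for smooth functions $\phi$ and $\psi$. Let $\kappa=\psi'$. Let $\alpha_1(\xi)>0$ and $\alpha_2(\eta)>0$ be the logarithmic derivatives of $G_{li}$ and $G_{lj}$ at the points where these functions equal $\xi$ and $\eta$. Differentiating in $V_l$ at fixed $y$ gives
$$\alpha_1(\xi)\big[1+\xi\kappa(\xi+\eta)\big]=\alpha_2(\eta)\big[1-\eta\kappa(\xi+\eta)\big],\qquad \xi,\eta>0. \tag{B1}$$
The two brackets have the same sign, and $\eta$ times the first plus $\xi$ times the second equals $\tau$. Both are therefore positive, which implies $|\kappa(\tau)|\le1/\tau$.

Letting $\eta\to0$ or $\xi\to0$ in Eq. (B1) shows that the limits $\ell_1=\alpha_1(0^+)$ and $\ell_2=\alpha_2(0^+)$ exist, and that
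$$\ell_2=\alpha_1(\xi)[1+\xi\kappa(\xi)],\qquad \ell_1=\alpha_2(\eta)[1-\eta\kappa(\eta)]. \tag{B2}$$
If $\ell_2=0$, then $\kappa(\tau)=-1/\tau$, and Eq. (B1) becomes $\alpha_1(\xi)\eta=\alpha_2(\eta)(\xi+2\eta)$. This is impossible, because $\xi+2\eta$ is not a function of $\xi$ times a function of $\eta$. So $\ell_2>0$, and similarly $\ell_1>0$.

Equation (B2) gives $\ell_2/\alpha_1(\xi)+\ell_1/\alpha_2(\xi)=2$. Letting $\xi\to0$ yields $\ell_1=\ell_2$. Substituting Eq. (B2) into Eq. (B1) at $\eta=\xi$ now gives
$$[1+\xi\kappa(2\xi)][1-\xi\kappa(\xi)]=[1-\xi\kappa(2\xi)][1+\xi\kappa(\xi)],$$
that is, $\kappa(2\xi)=\kappa(\xi)$. Together with $|\kappa(\tau)|\le1/\tau$, this forces $\kappa=0$.

Hence $\alpha_1$ and $\alpha_2$ equal one constant $\theta$. By reciprocity, both links are exponential with exponent $\theta$. So is the composite, since $\eta/\xi\propto e^{\theta y}$. ∎

### 2. Rings

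**Lemma 5.** *Consider a ring of at least three reciprocal links and two distinct states $i,j$ on it. Suppose that a nonzero polynomial, of degree at most one in each of $q_i$ and $q_j$, vanishes on the image of $q$. Then all links are exponential with the same exponent.*

*Proof.* Collapse each of the two arcs from $i$ to $j$ by repeated use of Lemma 4, starting at the end next to $i$. Each interior state supplies a free parameter $\tau>0$, equal to its coordinate $q_l$ minus the constant inherited from the previous step. The map from these parameters to the interior coordinates is a triangular homeomorphism onto an open set. The polynomial therefore remains nonzero in $(q_i,q_j)$ for a dense set of parameters.

For such parameters, Lemma 3 applies to the two composite links $(u_1,v_1)$ and $(u_2,v_2)$. It gives
$$u_1'/u_1=u_2'/u_2 .$$
By continuity, this holds for all parameters. The two sides involve disjoint sets of parameters, so neither side depends on any of them.

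One arc has at least two links. Applying Lemma 4 to its last collapse shows that the common logarithmic derivative is a constant $\theta$. It also shows that the last link and the preceding composite are exponential with exponent $\theta$, for all values of the earlier parameters. Undoing the collapses one at a time, on both arcs, proves the claim. ∎

### 3. Proof of necessity in Theorem 1

Suppose that $D_{\min}=m$. By Lemmas 1 and 2, a nonzero multi-affine polynomial vanishes on $q^S(\mathbb R^S)$ for every nonempty $S$. Applying Lemma 3 to two states joined in both directions proves (i). In particular, a link is exponential as soon as one of its edges is.

Suppose that (ii) fails. Take a shortest cycle that violates it, and restrict the graph to the states of this cycle. Call a state a *break* unless its two links along the cycle are exponential with the same exponent. There are at least two breaks, since otherwise all the links would share one exponent. The breaks cut the cycle into segments, and a segment with more than one link is exponential with a single exponent.

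Any further edge is a chord $n\to n'$ between nonconsecutive states. Together with the arc from $n'$ to $n$, it forms a shorter simple directed cycle of length at least three, which satisfies (ii). That arc has no break in its interior. The chord therefore lies within one segment and has the exponent of that segment.

We now eliminate the interior of each segment. Let the segment run from $i$ to $j$ and have exponent $\theta$. In the variables $Z=e^{\theta V}$, its interior equations are
$$q_lZ_l=\sum_{l'}c_{ll'}Z_{l'},\qquad c_{ll'}\ge0 .$$
Fix all interior coordinates $q_l$ at large values for which the polynomial remains nonzero. The equations have a unique solution, in which each interior $Z_l$ is a nonnegative combination of $Z_i$ and $Z_j$ with a positive coefficient of $Z_j$. Up to additive constants, the segment and its chords thus act as one exponential link with exponent $\theta$, whose forward edge is present.

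We are left with a directed ring through the breaks. Each link is one-way or reciprocal, and no two consecutive links are exponential with the same exponent. A nonzero multi-affine polynomial still vanishes on the image of $q$. There are three cases.

*Two breaks.* The ring consists of two parallel links. The original cycle had at least three links, so one of the two is exponential. Orient the pair so that its forward edge is $u_1\propto e^{\theta y}$. Lemma 3 gives $v_2\propto e^{-\theta y}$, so the other link has the same exponent. This is a contradiction.

*At least three breaks, and all links reciprocal.* Lemma 5 gives a contradiction.

*At least three breaks, and a one-way link $l\to j$.* Let $i\ne j$ be the predecessor of $l$. Then $V_l$ enters only the coordinates
$$q_i=G_{il}(V_l-V_i)+\text{const},\qquad q_l=G_{li}(V_i-V_l)+G_{lj}(V_j-V_l).$$
Property (A3) holds for the ring by the same argument as before. The polynomial therefore remains nonzero in $(q_i,q_l)$ for a dense set of $V$ near $0$. For such $V$, Lemma 3 shows that $G_{il}(V_l-V_i)\,q_l$ is independent of $V_l$.

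The product $G_{il}(y)G_{li}(-y)$ is constant. Hence $G_{il}(y)G_{lj}(\delta-y)$ is independent of $y$, where $\delta=V_j-V_i$. By continuity, this holds for all small $\delta$, and the value at $y=0$ is positive. Dividing by the same identity at $\delta=0$ gives
$$\frac{G_{lj}(\delta-y)}{G_{lj}(-y)}=\frac{G_{lj}(\delta)}{G_{lj}(0)} .$$
Differentiating at $\delta=0$ shows that $G_{lj}$ is exponential. Then $G_{il}(y)\propto1/G_{lj}(-y)$ has the same exponent, contradicting that $l$ is a break. ∎

## Appendix C: Derivation of the exponential bounds

### 1. Degrees multiply under gluing

Let $S$ be strongly connected with at least two states. Let $I_S$ be the ideal of complex polynomials that vanish on $H_S=q^S(\Omega_S)$. This ideal is prime, because $q^S$ is analytic and $\Omega_S$ is connected. By (A3), each of its nonzero elements involves every variable.

If $I_S\ne0$, it contains an irreducible polynomial $P_S$. This polynomial generates $I_S$: otherwise its resultant with another element would be a nonzero member of $I_S$ that omits a variable. Define
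$$d_S(i)=\deg_{q_i}P_S\ge1,$$
with $d_S(i)=\infty$ if $I_S=0$. Lemma 2 gives
$$D_{\min}\ge d_S(i)\qquad\text{for all such }S\text{ and all }i\in S. \tag{C1}$$

**Lemma 6.** *Let $S=S_1\cup S_2$ and $S_1\cap S_2=\{l\}$. Suppose that both parts are strongly connected with at least two states, and that every edge of $S$ lies within one part. Then*
$$d_S(i)\ge d_{S_1}(i)\,d_{S_2}(l)\qquad\text{for every }i\in S_1 .$$

*Proof.* We may assume that $I_S\ne0$. Let $\mathbf e_l$ be the unit vector at $l$. Adding a constant to $V$ does not change $q$, so the potentials on the two parts can always be matched at $l$. Hence
$$P_S(x+\tau\mathbf e_l,\,x')=0\qquad\text{for all }x\in H_{S_1},\ (\tau,x')\in H_{S_2}, \tag{C2}$$
where $\tau$ is the coordinate of $S_2$ at $l$.

By (A3), either of these two points can be fixed so that the left side is a nonzero polynomial in the other. Thus $I_{S_1}$ and $I_{S_2}$ are nonzero. Since they are principal, Eq. (C2) extends, one argument at a time, to all complex zeros $x$ of $P_{S_1}$ and $(\tau,x')$ of $P_{S_2}$.

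Choose a generic complex $x'$, so that $P_S(\cdot,x')\not\equiv0$ and $P_{S_2}(\cdot,x')$ has $d_{S_2}(l)$ distinct roots. For each root $\tau$, the irreducible polynomial $P_{S_1}(x-\tau\mathbf e_l)$ divides $P_S(x,x')$.

No two of these divisors are proportional. If they were, comparing leading terms would make them equal, so $P_{S_1}$ would be periodic in $x_l$ and hence independent of it. Their product therefore divides $P_S(\cdot,x')$. Comparing degrees in $x_i$ proves the claim. ∎

Consider now a chain of pieces $S_1,\dots,S_h$, each with a left and a right state. Suppose that the right state of each piece is the left state of the next, and that there are no other overlaps or edges. Iterating Lemma 6 gives
$$d_S(\text{right end})\ge\prod_{g=1}^h d_{S_g}(\text{right state of }S_g), \tag{C3}$$
and the same inequality holds on the left.

**Lemma 7.** *If $S=\{i,j\}$ is a two-way link whose costs are not reciprocal, then $d_S(i)\,d_S(j)\ge2$.*

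*Proof.* Suppose that both degrees equal one. Then $\partial_vP_S\ne0$ at every zero $(u_0,v_0)$, since otherwise $u-u_0$ would divide $P_S$. Likewise $\partial_uP_S\ne0$ at every zero.

The set $\Omega_S$ corresponds to an open interval of values of $y$ containing $0$. At a finite endpoint of this interval, exactly one of $u'$ and $v'$ vanishes. This contradicts the identity $u'\partial_uP_S+v'\partial_vP_S=0$, which holds there by continuity. The interval is thus all of $\mathbb R$, and Lemma 3 shows that the costs are reciprocal, a contradiction. ∎

### 2. Proof of Theorem 2

(a) The reciprocal case follows from Theorem 1. In the other case, the state graph is a chain of $m-1$ links. Their curves $(u,v)$ differ only by rescaling the axes, so they have the same left degree and the same right degree. By Lemma 7, one of these is at least two. Equations (C1) and (C3) give $D_{\min}\ge2^{m-1}$.

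(b) For KL costs, a link has $u\propto e^{y/w_+}$ and $v\propto e^{-y/w_-}$. If $w_+/w_-$ is irrational, the monomials in $u$ and $v$ are linearly independent. Then $I_S=0$ for this link, and $D_{\min}=\infty$.

Let $w_+=2w_-$. Number the states $1,\dots,m$ and put $u_n=G_{n,n+1}(V_{n+1}-V_n)$. The reverse term is $c_n/u_n^2$ with $c_n>0$. A point $q$ lies in $H_{\mathcal N}$ exactly when the recursion
$$u_1=q_1,\qquad u_n=q_n-c_{n-1}/u_{n-1}^2$$
gives $u_1,\dots,u_{m-1}>0$ and $u_m=0$. Its solution is $u_n=F_n/F_{n-1}^2$, where
$$F_0=1,\qquad F_1=q_1,\qquad F_n=q_nF_{n-1}^2-c_{n-1}F_{n-2}^4 .$$
By induction, $F_n$ has degree $2^n-1$. It is also irreducible, being linear in $q_n$ with coprime coefficients. Hence $P_{\mathcal N}=F_m$ up to a constant factor, and $D_{\min}\ge2^m-1$.

For the converse, let $\mathbf e$ denote the first unit vector, and define
$$M_1=(q_1),\qquad M_n=\begin{pmatrix}q_n&-\mathbf e^{\top}&0\\0&M_{n-1}&-\mathbf e\mathbf e^{\top}\\-c_{n-1}\mathbf e&0&M_{n-1}\end{pmatrix}.$$
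The matrix $M_n$ has size $2^n-1$. Taking Schur complements shows inductively that $\mathbf e^\top M_n^{-1}\mathbf e=1/u_n$ and $\det M_n=F_n$.

Substitute $q=\lambda\mathbf 1-U+b$. For large $\lambda$, all of $u_1,\dots,u_m$ are positive. Decrease $\lambda$ until this first fails. As long as $u_n>0$, we have $u_{n-1}^2>c_{n-1}/q_n$, so $u_1,\dots,u_{m-1}$ stay away from zero. The first failure is therefore $u_m=0$. At that point Eq. (1) holds, so $\lambda=\chi(U)$ and $\det M_m=0$. Thus $M_m$ gives a linearization of size $2^m-1$. ∎

### 3. Proof of Theorem 3

The two solvable cases satisfy the conditions of Theorem 1. In the remaining cases, we translate $n_0$ to the origin and construct a subgraph of large degree inside the ball.

*A small obstruction.* If some pair $r,\bar r$ is not reciprocal, let $B=\{0,s_r\}$.

Otherwise, all pairs are reciprocal, and there are two pairs $\pm s$ and $\pm s'$ that are not both KL with the same weight. The four distinct points $0,s,s+s',s'$ form a ring that is not exponential with a single exponent. If this ring has no chord, let $B$ be the ring. If it has a chord, the chord splits it into two triangles. At least one of them is not exponential with a single exponent, and we let $B$ be that triangle.

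By Lemma 7 or Lemma 5, every translate $B'$ of $B$ inside the ball satisfies
$$d_{B'}(i)\,d_{B'}(j)\ge2\qquad\text{for all distinct }i,j\in B'. \tag{C4}$$
The stoichiometric vectors allow only finitely many choices of $B$.

*Chains.* Choose a linear functional $\ell$ that is injective on $\Lambda$. Let $i$ and $j$ minimize and maximize $\ell$ on $B$, and let $s_*$ maximize $\ell$ among the stoichiometric vectors. Put $e_1=j-i+s_*$ and $B_h=B+he_1$ for $h\in\mathbb Z$.

If $n\in B_h$, $n'\in B_{h'}$ and $h'>h$, then $\ell(n'-n)\ge\ell(s_*)$. Equality holds only for $h'=h+1$, $n=j+he_1$ and $n'=i+h'e_1$, in which case $n'-n=s_*$. The copies $B_h$ are therefore disjoint, consecutive copies are joined by exactly one link, and no other links join different copies.

By Eqs. (C3) and (C4), the two end degrees of any translate of $B_1\cup\dots\cup B_L$ inside the ball have product at least $2^L$. One of its ends thus has degree at least $2^{L/2}$.

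*Joining the chains.* Choose $e_2,\dots,e_d\in\Lambda$ so that $e_1,\dots,e_d$ are linearly independent. Multiply $e_2,\dots,e_d$ by a large integer, so that translates of the infinite chain $\bigcup_hB_h$ by distinct integer combinations of them are disjoint and nonadjacent.

Consider the $L^{d-1}$ translates of $B_1\cup\dots\cup B_L$ whose coefficients lie in $\{1,\dots,L\}$. At least half of them have degree at least $2^{L/2}$ at the same end. We select these chains and suppose that it is the right end; the other case is symmetric.

Form a set $K$ from three parts:

1. the right ends of all $L^{d-1}$ chains;
2. the corresponding translates of $B_{L+1}\cup\dots\cup B_{2L}$;
3. lattice paths that join the far ends of neighboring translates, each path being a translate of a fixed path from $0$ to one of $e_2,\dots,e_d$.

The set $K$ is connected. The paths have bounded length, so for large $L$ they neither meet nor adjoin any copy with $h\le L$. Each selected chain is therefore attached to $K$ only through its right end.

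Let $S$ be the union of $K$ and the selected chains. Applying Lemma 6 once for each chain gives
$$d_S(n)\ge\big(2^{L/2}\big)^{L^{d-1}/2}=2^{L^d/4}\qquad\text{for }n\in K .$$
The whole construction lies within distance $C_0L$ of the origin, where $C_0$ depends only on the stoichiometric vectors. Taking $L=\lfloor\rho/C_0\rfloor$ and using Eq. (C1) completes the proof. ∎

## Appendix D: Previous studies

The closest work is [1]. We take from it the $f$-divergence costs, the examples, and the KL case of Eq. (4). The logarithmic transformation in control goes back to Fleming [2] and Holland [3]. Kappen [4] and Todorov [5] developed it into linearly solvable control, and Guéant [6] obtained the spectral solution for entropic costs on finite graphs. The average-cost HJB equation for general costs on graphs is analyzed in [8].

Several studies consider costs other than KL. Dvijotham and Todorov [9] retain linearity with Rényi divergences by passing to a risk-sensitive objective. Reciprocal costs need no such change of objective. Hashizume et al. [10] observe that the usual reduction fails for Tsallis costs. For discrete-time problems with transition-dependent KL weights, Chertkov et al. [11] raise the possibility of further linearly solvable cases. Kupper and Schachermayer [12] characterize entropic risk measures by law invariance and time consistency, which is a different question from the existence of an eigenvalue representation.

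Our proofs use some classical ideas. The passage between ratios $Z_{n+1}/Z_n$ and three-term recurrences is the discrete Riccati transformation, and the elimination of exponential segments is a Schur complement. Degree growth was used as an obstruction for nonlinear recurrences by Kung [13], in the setting of parallel computation.

To our knowledge, the reciprocal costs, the classification in Theorem 1, and the lower bounds on the size of a linearization have not appeared before.
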